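\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bt}{\bar\theta_n}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Sharp bandwidth conditions and exact rate of normal approximation for semirecursive kernel estimators of the location and size of the mode}

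\vspace{0.8cm}
{\bf Abstract}:\ \parbox[t]{11.5cm}{\small
Let a density on $\R^d$ reach its maximum $\mu$ at the point $\theta$. We consider the semirecursive kernel estimators of $\theta$ and $\mu$ built with two bandwidths $h_n$ and $\tilde h_n$. We find their joint limit law without assuming any relation between the bandwidths, and deduce necessary and sufficient conditions for the central limit theorem of Mokkadem, Pelletier and Thiam. We show that this theorem holds in total variation, give an Edgeworth expansion, and determine the distance to the nearest Gaussian law. The error of order $(nh_n^{d+4})^{-1/2}$ in the usual linearization cancels in law. What remains of it is exponentially small in $nh_n^{d+4}$, and we compute the exponent.}
\end{center}

\vspace{0.5cm}
\noindent{\bf AMS Subj. Classification:} 62G07, 62G20, 62E17\\
{\bf Key words:} Mode; semirecursive estimation; total variation; Edgeworth expansion; Kac--Rice formula

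\section{Introduction}

Consider a sample $X_1,\dots,X_n$ drawn independently from a density $f$ on $\R^d$. Suppose that $f$ reaches its maximum $\mu$ at a single point $\theta$, and that $H=-D^2f(\theta)$ is nonsingular. This paper asks when, and how fast, the joint law of kernel estimators of the location $\theta$ and of the size $\mu$ of the mode becomes Gaussian.

Kernel estimation of $\theta$ goes back to Parzen \cite{parzen}. Asymptotic normality was later obtained under various conditions by Eddy \cite{eddy} and Romano \cite{romano} on the line, and by Mokkadem and Pelletier \cite{mp} and Yamasaki and Tanaka \cite{yt}, among others, in any dimension. In regression, location and size were estimated jointly by M\"uller \cite{muller} and Ziegler \cite{ziegler}. Edgeworth expansions for a density estimator at a fixed point are due to Hall \cite{hall}. We know of no such expansion at the random point where the estimator is largest.

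The closest work is that of Mokkadem, Pelletier and Thiam \cite{mpt}. Write $K_b(x)=b^{-d}K(x/b)$ for a kernel $K$. Those authors start from two recursive estimators in the sense of Wolverton and Wagner \cite{ww},
\[
f_n(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i),\qquad \tilde f_n(x)=\frac1n\sum_{i=1}^nK_{\tilde h_i}(x-X_i).
\]
They take a measurable maximizer $\theta_n$ of $f_n$ and set $\tilde\mu_n=\tilde f_n(\theta_n)$. Their Theorem 1 gives sufficient conditions for $(\theta_n,\tilde\mu_n)$ to be asymptotically normal with independent components. Its proof rests on two approximations. First, $\tilde f_n(\theta_n)$ is replaced by $\tilde f_n(\theta)$, which requires $\theta_n-\theta$ to be small compared with $\tilde h_n$. Second, $D^2f_n$ is replaced by $D^2f(\theta)$, with an error of order $(nh_n^{d+4})^{-1/2}$. This error decreases very slowly for the undersmoothing bandwidths used in confidence regions.

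Our purpose is to dispense with both approximations. We first obtain the joint limit law as soon as $nh_n^{d+4}\to\infty$, whatever the second bandwidth. This contains the three parts of Theorem 1 of \cite{mpt}, and yields necessary and sufficient conditions for its centred Gaussian limit. We then expand the joint law in total variation, and find its distance to the Gaussian laws. Besides a term of exact order
\[
\frac{\sqrt{n\tilde h_n^d}}{nh_n^{d+2}}+\frac1{\sqrt{n\tilde h_n^d}},
\]
this distance involves only a term $\exp(-(c^*+o(1))nh_n^{d+4})$, with an explicit $c^*$. Finally, we identify bandwidths that make the normal approximation most accurate. For kernels of order two, they lie outside the range allowed in \cite{mpt}.

Several ideas in the proofs come from elsewhere. Computing the density of an estimator as an intensity of critical points is the method of Skovgaard \cite{skov} and Almudevar et al. \cite{afr}. Green and Taylor \cite{gt} use it for a second order study of the location and height of peaks in Gaussian noise. The computation of expected determinants in an exterior algebra, and the exponential accuracy of signed counts of critical points, are familiar for Gaussian fields \cite{at,tta}. The cancellation we exploit has a Gaussian counterpart in cosmology: Kofman et al. \cite{kofman} observed that the one-point law of the velocity stays Gaussian in the laminar Zel'dovich approximation. Our field is neither Gaussian nor stationary, involves two unrelated scales, and need not have a density at any point. We therefore prove the required statements directly.

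\section{Assumptions and Main Results}

We write $m_n=\E f_n$ and $\tilde m_n=\E\tilde f_n$, and set
\[
s_n=(nh_n^{d+2})^{-1/2},\quad \tilde s_n=(n\tilde h_n^d)^{-1/2},\quad \lambda_n=nh_n^{d+4},\quad \kappa_n=s_n^2/\tilde s_n,\quad r_n=\kappa_n+\tilde s_n .
\]
Note that $h_n=s_n\sqrt{\lambda_n}$ and $r_n\ge2s_n$. A sequence is \emph{negligible}, written $O(n^{-\infty})$, if it is $O(n^{-p})$ for every $p$.

\subsection{Localization of the estimator}

The following assumptions are in force throughout the paper.
\begin{description}
\item (A1) i) $K$ is even and twice continuously differentiable, and $\int K=1$.\\
ii) $K$, $\nabla K$ and $D^2K$ are bounded and integrable, and $D^2K$ is H\"older continuous.\\
iii) $\int\|z\|\,\|\nabla K(z)\|dz<\infty$.
\item (A2) i) $f$ and its derivatives up to order three are bounded and continuous.\\
ii) $f(x)<f(\theta)=\mu$ for $x\ne\theta$, and $H$ is nonsingular.
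\item (A3) The positive sequences $(h_n)$ and $(\tilde h_n)$ vary regularly with exponents $-a$ and $-\tilde a$, where $a,\tilde a\in\,]0,1/d[$.
\end{description}

\begin{prop}\label{loc}
For large $n$, the function $m_n$ has a unique maximizer $\bt$, and $\bt\to\theta$. There are $c,C>0$ such that, uniformly in $R\ge\max(1,\lambda_n^{-1/2})$,
\[
\PP\big(\|\theta_n-\bt\|\ge Rh_n\big)\le Ce^{-c\lambda_nR^4}+O(n^{-\infty}).
\]
\end{prop}

\subsection{Weak convergence rate}

One more assumption is needed when the bias is to be made explicit.
\begin{description}
\item (A4) For some integer $q\ge2$, $\int\|z\|^q|K(z)|dz<\infty$, the moments of $K$ of orders $1,\dots,q-1$ vanish, and $f$ has bounded continuous derivatives up to order $q+1$.
\end{description}

\begin{Rk}
The hypotheses of Theorem 1 of \cite{mpt} imply (A1)--(A4). They also require $a<1/(d+4)$ and $\tilde a<1/(d+2)$, as well as tail conditions on $f$.
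\end{Rk}

Under (A4), set
\[
B(x)=\frac{(-1)^q}{q!}\int D^qf(x)[z,\dots,z]K(z)dz,\qquad b_n=\frac1n\sum_{i=1}^nh_i^q,\qquad \tilde b_n=\frac1n\sum_{i=1}^n\tilde h_i^q .
\]
We have $b_n\sim h_n^q/(1-aq)$ if $aq<1$, and $b_n+h_n^q=o(n^{-1/2})$ otherwise; likewise for $\tilde b_n$. The limiting variances are
\[
V=\frac{\mu\int\nabla K\nabla K^T}{1+a(d+2)},\qquad v=\frac{\mu\int K^2}{1+\tilde ad},\qquad
\Sigma=\begin{pmatrix}V&0\\0&v\end{pmatrix}.
\]
No directional derivative of $K$ vanishes identically, so $\Sigma$ is nonsingular.

\begin{theo}\label{weak}
Assume that $\lambda_n\to\infty$. Then the law of
\[
Z_n=(U_n,W_n)=\left(-\frac{\nabla m_n(\theta_n)}{s_n},\ \frac{\tilde\mu_n-\tilde m_n(\theta_n)}{\tilde s_n}\right)
\]
converges to $\cN(0,\Sigma)$ in total variation. If (A4) also holds, then
\begin{align}
\theta_n-\theta&=H^{-1}\big(s_nU_n+b_n\nabla B(\theta)\big)+o_\PP(s_n+b_n),\label{e1}\\
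\tilde\mu_n-\mu&=\tilde s_nW_n+\tilde b_nB(\theta)-\tfrac12(\theta_n-\theta)^TH(\theta_n-\theta)+o_\PP(\tilde s_n+\tilde b_n+s_n^2+b_n^2).\label{e2}
\end{align}
\end{theo}

Every balance between bias and variance can be read from (\ref{e1}) and (\ref{e2}). In the three cases treated in \cite{mpt}, the quadratic term of (\ref{e2}) disappears in the limit. This is not always so. If $b_n=o(s_n)$, $\tilde b_n=o(\tilde s_n)$ and $\kappa_n\to\kappa>0$, the limit is the non-Gaussian law of $(H^{-1}U,\,W-\frac\kappa2U^TH^{-1}U)$, where $(U,W)\sim\cN(0,\Sigma)$.

\begin{cor}\label{iff}
Assume (A4) with $B(\theta)\ne0$ and $\nabla B(\theta)\ne0$. Then
\begin{equation}\label{clt}
\begin{pmatrix}\sqrt{nh_n^{d+2}}(\theta_n-\theta)\\ \sqrt{n\tilde h_n^d}(\tilde\mu_n-\mu)\end{pmatrix}
\stackrel{\mathcal D}{\longrightarrow}\cN\left(0,\begin{pmatrix}H^{-1}VH^{-1}&0\\0&v\end{pmatrix}\right)
\end{equation}
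if and only if
\begin{equation}\label{cond}
nh_n^{d+4}\to\infty,\qquad \frac{\tilde h_n^d}{nh_n^{2d+4}}\to0,\qquad nh_n^{d+2q+2}\to0,\qquad n\tilde h_n^{d+2q}\to0 .
\end{equation}
Whatever the values of $B(\theta)$ and $\nabla B(\theta)$, (\ref{cond}) implies (\ref{clt}) in total variation.
\end{cor}

\begin{Rk}
Take $d=1$, $q=2$, $h_n=n^{-a}$ and $\tilde h_n=n^{-\tilde a}$. Then (\ref{cond}) describes the whole rectangle $1/7<a<1/5$, $1/5<\tilde a<1$. Condition (C1) of \cite{mpt} forces $a(d+2)+2\tilde a<1$, and covers only one corner of it. As printed, (C1)i) also admits pairs such as $(a,\tilde a)=(2/15,1/4)$, for which (\ref{clt}) fails. It must be read together with $nh_n^{d+2q+2}\to0$, as Remark 5 of \cite{mpt} intends.
\end{Rk}

\subsection{Rate of the normal approximation}

Let $H_n=-D^2m_n(\bt)$. We expand the law of the following invertible affine function of $(\theta_n,\tilde\mu_n)$:
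\[
Y_n=\left(\frac{H_n(\theta_n-\bt)}{s_n},\ \frac{\tilde\mu_n-\tilde m_n(\bt)-\nabla\tilde m_n(\bt)\cdot(\theta_n-\bt)}{\tilde s_n}\right).
\]
Let $\Sigma_n$ be the covariance matrix of $(\nabla f_n(\bt)/s_n,\tilde f_n(\bt)/\tilde s_n)$; it tends to $\Sigma$. Let $\phi_n$ and $\phi$ be the densities of $\cN(0,\Sigma_n)$ and $\cN(0,\Sigma)$, in the variable $(u,w)\in\R^d\times\R$. Set
\[
k_3=\frac{\mu\int K^3}{1+2\tilde ad},\qquad
\Lambda_n=\frac\mu n\sum_{i=1}^n\Big(\frac{h_n}{h_i}\Big)^{d+2}\int D^2K\Big(\frac{\tilde h_i}{h_i}z\Big)K(z)dz .
\]
The matrices $\Lambda_n$ are bounded. Define
\[
\pi_n=\phi_n+\kappa_n\Big(\tfrac12u^TH^{-1}u+\tr(H^{-1}\Lambda_n)\Big)\partial_w\phi-\frac{\tilde s_nk_3}6\partial_w^3\phi
-\frac{s_n}2\operatorname{div}_u\Big(\phi\,D^3f(\theta)[H^{-1}u,H^{-1}u,\cdot]\Big).
\]
Finally, with $\partial_e$ the derivative along a unit vector $e$, set
\[
\sigma_e^2=\frac{\mu\int(\partial_e^2K)^2}{1+a(d+4)},\qquad c^*=\min_{\|e\|=1}\frac{(e^THe)^2}{2\sigma_e^2}.
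\]

\begin{theo}\label{edge}
Assume that $\lambda_n\to\infty$ and $\kappa_n\to0$. For every $\varepsilon>0$,
\[
\sup_{E\ \mathrm{Borel}}\Big|\PP(Y_n\in E)-\int_E\pi_n\Big|=o(r_n)+O\big(e^{-(c^*-\varepsilon)\lambda_n}\big).
\]
\end{theo}

The choice $\tilde h_n^d=h_n^{d+2}$ gives $r_n=2s_n$. So, as soon as $\lambda_n\to\infty$, the law of $\theta_n$ is within $O(s_n+e^{-(c^*-\varepsilon)\lambda_n})$ of a Gaussian law. Linearization would suggest the much larger error $\lambda_n^{-1/2}=s_n/h_n$.

Neither $r_n$ nor $c^*$ can be improved, even by changing the centring and the covariance. To state this, set
\[
\Delta_n=\inf_{\cN}\ \sup_{E}\big|\PP\big((\theta_n,\tilde\mu_n)\in E\big)-\cN(E)\big|,
\]
where $\cN$ runs over all Gaussian laws on $\R^{d+1}$. The supremum may be taken either over all Borel sets or over convex Borel sets; the results hold for both choices. The lower bounds use an assumption which is satisfied, for instance, by the Gaussian kernel.
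\begin{description}
\item (A5) $\int K^3\ne0$, and the weak derivatives of $K$ of order three are square integrable.
\end{description}

\begin{theo}\label{rate}
Assume (A5), $\lambda_n\to\infty$ and $\kappa_n\to0$.
\begin{description}
\item i) We have $\log(1/\Delta_n)\sim\min\{c^*\lambda_n,\ \log(1/r_n)\}$.
\item ii) We have $\Delta_n\asymp r_n$ whenever
\begin{equation}\label{poly}
\liminf_{n\to\infty}\frac{c^*\lambda_n}{\log(1/r_n)}>1,
\end{equation}
and in particular whenever $a<1/(d+4)$.
\end{description}
\end{theo}

\begin{Rk}
The proofs apply without change to the nonrecursive estimators, in which $h_i$ and $\tilde h_i$ are replaced by $h_n$ and $\tilde h_n$. One then puts $0$ in place of $a$ and $\tilde a$ in the formulas for $V$, $v$, $k_3$ and $\sigma_e$. The exponential term matters only when $a=1/(d+4)$. There, $c^*$ is exactly twice as large for the semirecursive estimator as for Parzen's.
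\end{Rk}

\subsection{Choice of the bandwidths for confidence regions}

Confidence regions rely on a Gaussian law centred at the true value. Let $\Delta_n^0$ be defined as $\Delta_n$, with $\cN$ restricted to the Gaussian laws of mean $(\theta,\mu)$. Set $r_n^0=r_n+b_n/s_n+\tilde b_n/\tilde s_n$.

\begin{cor}\label{opt}
Assume (A4), (A5) and (\ref{cond}), with $B(\theta)\ne0$ and $\nabla B(\theta)\ne0$.
\begin{description}
\item i) We have $\log(1/\Delta_n^0)\sim\min\{c^*\lambda_n,\log(1/r_n^0)\}$. Under (\ref{poly}), $\Delta_n^0\asymp r_n^0$.
\item ii) If $q>2$, the smallest possible order of $\Delta_n^0$ is $n^{-q/(2(d+q+2))}$. It is reached by $h_n=n^{-1/(d+q+2)}$ and $\tilde h_n^d=h_n^{d+2}$.
\item iii) If $q=2$, then $\Delta_n^0\ge n^{-1/(d+4)+o(1)}$. If $\lambda_n\sim M\log n$ with $M>1/((d+4)c^*)$, and $\tilde h_n^d=h_n^{d+2}$, then $\Delta_n^0\asymp n^{-1/(d+4)}(\log n)^{(d+6)/(2d+8)}$.
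\end{description}
\end{cor}

With the bandwidths of iii), $\tilde h_n$ is much smaller than $\|\theta_n-\theta\|$, so that $\tilde f_n(\theta_n)$ cannot be replaced by $\tilde f_n(\theta)$. Corollary \ref{iff} shows that the confidence ellipsoids of \cite{mpt} nevertheless keep their asymptotic level, provided that $\mu$ and $H$ are estimated consistently. Corollary \ref{opt} concerns deterministic covariance matrices; we do not quantify the further error caused by estimating them.

\section{Proofs}

Set $\rho_i=h_n/h_i$ and $\tilde\rho_i=\tilde h_n/\tilde h_i$ for $i\le n$. By regular variation \cite[Sections 1.5 and 1.9]{bgt}, $\max_i\rho_i=O(1)$, and $\rho_{\lceil yn\rceil}\to y^a$ locally uniformly on $]0,1]$. Hence, for $\beta\ge0$, $\varphi$ integrable and $F$ bounded and continuous,
\begin{equation}\label{ces}
\frac1n\sum_{i=1}^n\rho_i^\beta\int\varphi(z)F(x-h_iz)dz\longrightarrow\frac{F(\theta)\int\varphi}{1+a\beta}\qquad\text{as }n\to\infty,\ x\to\theta .
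\end{equation}
The same holds for the second bandwidth. Moreover $h_n$, $\tilde h_n$, $s_nh_n=(nh_n^d)^{-1/2}$ and $\tilde s_n$ all lie between $n^{-1}$ and $n^{-c}$ for large $n$. Here and below, $c$ and $C$ are positive constants that do not depend on $n$. We write $\xi=f_n-m_n$ and $\tilde\xi=\tilde f_n-\tilde m_n$.

Section \ref{s1} proves a deviation inequality and Proposition \ref{loc}. Section \ref{s2} computes moments near the mode. Sections \ref{s3} and \ref{s4} establish a local limit theorem for $(\nabla f_n(x),\tilde f_n(x))$ at a fixed point $x$, weighted by the Hessian determinant. Section \ref{s5} transfers it to the point $\theta_n$. Section \ref{s6} gives the exponential lower bound, and Section \ref{s7} concludes.

\subsection{Proof of Proposition \ref{loc}}\label{s1}

For $x_0\in\R^d$, set
\[
\zeta(t)=\frac{\xi(x_0+h_nt)}{h_n^2}=\frac{h_n^2}{\lambda_n}\sum_{i=1}^n\rho_i^d\Big[K\Big(\frac{x_0-X_i}{h_i}+\rho_it\Big)-\E K\Big(\frac{x_0-X_i}{h_i}+\rho_it\Big)\Big],
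\]
and let $\zeta_J$ be the same sum restricted to $i\in J$. Fix $R_0$. Let $\cT$ be a set of pairs $(t,P)$, where $\|t\|\le R_0$ and $P$ is a differential operator of order at most two with constant coefficients in $[-R_0,R_0]$. Put $\|\zeta\|_\cT=\sup_\cT|P\zeta(t)|$ and $\sigma^2(\cT)=\lambda_n\sup_\cT\Var P\zeta(t)$.

\begin{lemma}\label{dev}
Suppose only that the $X_i$ are independent, with densities bounded by $2\mu$. For $\varepsilon>0$, there is $C$, independent of $n,x_0,J,\cT$, such that $\sigma(\cT)\le C$ and
\[
\PP\Big(\|\zeta_J\|_\cT>(\sigma(\cT)+\varepsilon)\sqrt{2y}+Ch_n^2y\Big)\le Ce^{-\lambda_ny}\qquad\text{for all }y>0 .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{dev}}
Each derivative $\varphi$ of $K$ of order at most two is bounded, integrable and H\"older of some exponent $\nu$. So $\int|\varphi(z+t)-\varphi(z)|^2dz\le C\|t\|^\nu$. The summands of $P\zeta(t)$ are bounded by $Ch_n^2/\lambda_n$, and have variance at most $Ch_n^4\lambda_n^{-2}\rho_i^{2d}h_i^d\le C/(n\lambda_n)$. For the increment between two points of $\cT$ at distance $\delta\le1$, both bounds gain a factor $\delta^\nu$.

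Bernstein's inequality \cite[Chapter 2]{blm} says that a sum of independent centred variables bounded by $b$, with total variance $\varsigma^2$, exceeds $\varsigma\sqrt{2x}+bx$ in absolute value with probability at most $2e^{-x}$. We may assume $x=\lambda_ny\ge1$. Take $2^{-j}$-nets $\cT_j\subset\cT$ with at most $C2^{pj}$ points, where $p$ is the dimension of the parameter $(t,P)$. Apply the inequality at level $x$ to the points of $\cT_{j_0}$. For $j>j_0$, apply it at level $x+pj$ to the link from each point of $\cT_j$ to a nearest point of $\cT_{j-1}$. Outside an event of probability $C_{j_0}e^{-x}$,
\[
\|\zeta_J\|_\cT\le\sigma(\cT)\sqrt{2y}+Ch_n^2y+C(\sqrt y+h_n^2y)\sum_{j>j_0}j2^{-j\nu/2}.
\]
It remains to choose $j_0$ large. \hfill$\square$

\medskip
We turn to the proposition. Since $m_n=n^{-1}\sum_iK_{h_i}*f$, the function $m_n$ and its first two derivatives converge uniformly to those of $f$. Also $D^3m_n(x)\to D^3f(\theta)$ as $n\to\infty$ and $x\to\theta$. The same is true of $\tilde m_n$. Being Lipschitz and integrable, $f$ vanishes at infinity. So the maximizers of $m_n$ tend to $\theta$, and eventually lie in a fixed ball on which $-D^2m_n\ge cI_d$. This gives the uniqueness of $\bt$, and
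\begin{equation}\label{gap}
m_n(\bt)-m_n(x)\ge c\min(\|x-\bt\|^2,1)\qquad\text{for all }x .
\end{equation}
As $f_n(\theta_n)\ge f_n(\bt)$, we get $\xi(\theta_n)-\xi(\bt)\ge c\min(\|\theta_n-\bt\|^2,1)$.

If $\|\theta_n-\bt\|\ge1$, then $\|\xi\|_\infty\ge c/2$. Since $\xi$ is $Cn^2$-Lipschitz, this forces $\int|\xi|^p\ge c_pn^{-2d}$. The summands of $\xi(x)$ are bounded by $C/(nh_n^d)$, and so are $\Var\xi(x)$ and $\int\Var\xi(x)dx$. Rosenthal's inequality gives, for $p\ge2$,
\[
\E|\xi(x)|^p\le C_p\big[(\Var\xi(x))^{p/2}+(nh_n^d)^{2-p}\Var\xi(x)\big].
\]
Hence $\E\int|\xi|^p\le C_p(nh_n^d)^{-p/2}$. As $p$ is arbitrary, $\PP(\|\theta_n-\bt\|\ge1)$ is negligible.

Now let $R_j=2^jR\le1/h_n$, and suppose that $R_j\le\|\theta_n-\bt\|/h_n\le2R_j$. Then $|\xi|/h_n^2\ge cR_j^2$ somewhere in a union of $CR_j^d$ fixed balls of radius $h_n$. Apply Lemma \ref{dev} to each ball with $y=c'R_j^4$ and $c'$ small, noting that $h_n^2y\le c'R_j^2$. The probability is at most $CR_j^de^{-c'\lambda_nR_j^4}$. Since $2\lambda_nR_j^4\ge\lambda_nR^4+R_j^2$, the sum over $j\ge0$ is at most $Ce^{-c'\lambda_nR^4/2}$. \hfill$\square$

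\subsection{Moments of the density estimators near the mode}\label{s2}

In Sections \ref{s2}--\ref{s6} we assume $\lambda_n\to\infty$, so that $s_n=o(h_n)$. We fix a large $R\ge3$, let $\cV_n$ be the closed ball of centre $\bt$ and radius $Rh_n$, and take $x_0=\bt$ in $\zeta$. All estimates are uniform in $x\in\cV_n$. Set $H_x=-D^2m_n(x)$, which tends to $H$. Write
\[
S(x)=\Big(\frac{\nabla\xi(x)}{s_n},\frac{\tilde\xi(x)}{\tilde s_n}\Big)=\sum_{i=1}^nS_i,\qquad D^2\xi(x)=\sum_{i=1}^nM_i,
\]
where $S_i=(S_i',S_i'')$ and $M_i$ are the centred contributions of $X_i$. Directly from the definitions,
\begin{equation}\label{size}
\|S_i'\|\le Cs_nh_n,\quad|S_i''|\le C\tilde s_n,\quad\|M_i\|\le Cs_n^2,\quad\sum_i\E\|S_i\|^2\le C,\quad\sum_i\E\|M_i\|^2\le\frac C{\lambda_n}.
\end{equation}
For $\omega=(\omega',\omega'')\in\R^d\times\R$, set
\[
\Sigma_x=\Cov S(x),\qquad C_x(\omega)=\sum_i\E[(\omega\cdot S_i)M_i],\qquad k_x=\sum_i\E(S_i'')^3 .
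\]

\begin{lemma}\label{mom}
\begin{description}
\item i) $\Sigma_x\to\Sigma$, $\Sigma_x-\Sigma_n=o(1)\|x-\bt\|$, and $k_x=\tilde s_n(k_3+o(1))$.
\item ii) $\|C_x(\omega)\|\le C\lambda_n^{-1/2}\|\omega\|$, and $C_x(\omega)=o(s_n)\|\omega'\|+\kappa_n(\Lambda_n+o(1))\omega''$.
\item iii) For every minor $\mathfrak m$ of order two, $\sum_i\E\,\mathfrak m(M_i)=O(s_n^2)$.
\item iv) Set $\Gamma(t)=\mu\int_0^1y^{ad}(K*K)(y^at)dy$. For $|\alpha|,|\alpha'|\le2$, uniformly in $\|t\|,\|t'\|\le R$,
\[
\lambda_n\Cov\big(\partial^\alpha\zeta(t),\partial^{\alpha'}\zeta(t')\big)\to(-1)^{|\alpha'|}\partial^{\alpha+\alpha'}\Gamma(t-t').
\]
The function $\Gamma$ is even, $-D^2\Gamma(0)=V$ and $\partial_e^4\Gamma(0)=\sigma_e^2$.
\end{description}
\end{lemma}

Parts ii) and iii) are the source of the cancellation announced in the introduction. For instance, (\ref{size}) alone would give only $O(1/\lambda_n)$ in iii).

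\paragraph{Proof of Lemma \ref{mom}}
Before centring, the summands $S_i'$, $S_i''$ and $M_i$ have means
\[
\frac{K_{h_i}*\nabla f(x)}{ns_n},\qquad\frac{K_{\tilde h_i}*f(x)}{n\tilde s_n},\qquad\frac{K_{h_i}*D^2f(x)}n .
\]
Centring therefore changes $\Sigma_x$ and its derivative in $x$ by $O(h_n^{d+2}+\tilde h_n^d)$, and $k_x$ by $O(\tilde s_n\tilde h_n^d)$. It changes $C_x(\omega)$ by $O(h_n^{d+2})(s_n\|\omega'\|+\kappa_n|\omega''|)$, the sum in iii) by $O(1/n)$, and the expression in iv) by $O(h_n^d)$. We may thus work with uncentred moments.

i) Set $g_i=(\nabla K_{h_i}/(ns_n),K_{\tilde h_i}/(n\tilde s_n))$. The uncentred version of $\Sigma_x$ is $(\sum_ig_ig_i^T)*f(x)$. The kernel $\sum_ig_ig_i^T$ is bounded in $L^1$, and its mass outside any neighbourhood of $0$ tends to zero. Its integral tends to $\Sigma/\mu$, the off-diagonal blocks being odd. Hence $\Sigma_x\to\Sigma$. Convolving with $\nabla f$ instead, and using $\nabla f(\theta)=0$, shows that the derivative of $\Sigma_x$ tends to $0$. The claim on $k_x$ is (\ref{ces}) for the second bandwidth, with $\beta=2d$ and $\varphi=K^3$.

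ii) The first bound follows from (\ref{size}) and the Cauchy--Schwarz inequality. Since $\partial_jK\,D^2K$ is odd, the coefficient of $\omega'_j$ is
\[
\frac{s_n}n\sum_i\rho_i^{d+2}\int\partial_jK(z)D^2K(z)\frac{f(x-h_iz)-f(x)}{h_i}dz .
\]
The quotient is at most $C\|z\|$, and tends to $0$ as $h_i\to0$ and $x\to\theta$. By (A1)iii) and dominated convergence, this coefficient is $o(s_n)$. The coefficient of $\omega''$ is
\[
\frac{\kappa_n}n\sum_i\rho_i^{d+2}\int D^2K(\tilde h_iz/h_i)K(z)f(x-\tilde h_iz)dz=\kappa_n(\Lambda_n+o(1)).
\]

iii) Denote partial derivatives by subscripts. In the sense of distributions,
\[
K_{jk}K_{lm}-K_{jm}K_{lk}=\partial_k(K_jK_{lm})-\partial_m(K_jK_{lk}),
\]
as one sees by mollifying $K$. Integration by parts gives
\[
\int\mathfrak m(D^2K(z))f(x-h_iz)dz=h_i\int K_j(z)\big[K_{lm}(z)\partial_kf(x-h_iz)-K_{lk}(z)\partial_mf(x-h_iz)\big]dz .
\]
The products $K_jK_{lm}$ are odd, so we may subtract $\partial_kf(x)$ and $\partial_mf(x)$. By (A1)iii), the right side is then $O(h_i^2)$. The sum in iii) is therefore $O(n^{-2}\sum_ih_i^{-d-4}h_i^2)=O(s_n^2)$.

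iv) The uncentred expression is
\[
\frac1n\sum_i\rho_i^{d+|\alpha|+|\alpha'|}\int\partial^\alpha K(z+\rho_i(t-t'))\,\partial^{\alpha'}K(z)f(\bt+h_nt'-h_iz)dz .
\]
As in (\ref{ces}), $f$ may be replaced by $\mu$. Since $\rho_{\lceil yn\rceil}\to y^a$, the sum then tends to the stated limit. \hfill$\square$

\subsection{Regularity of the law of $(\nabla f_n(x),\tilde f_n(x))$}\label{s3}

The law of $S(x)$ may have a singular part, which we remove by discarding a rare event. Fix an integer $k\ge2$, and let $J_1,\dots,J_k$ be the residue classes modulo $k$ in $\{1,\dots,n\}$. Cut $\cV_n$ into $O(n^{2d})$ cells of diameter at most $n^{-2}$.

\begin{lemma}\label{reg}
For each cell $Q$ there are events $\Omega_{Q,l}\in\sigma(X_i,i\in J_l)$, whose intersection $\Omega_Q$ satisfies the following, uniformly in $Q$ and $x\in Q$.
\begin{description}
\item i) $\PP(\Omega_Q^c)$ is negligible.
\item ii) Uniformly over functions $F$ of at most $d$ observations with $|F|\le1$,
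\[
\int_{\|\omega\|\ge\log n}\big|\E[\ind_{\Omega_Q}Fe^{\ii\omega\cdot S(x)}]\big|d\omega=O(n^{-\infty}).
\]
The same holds for the integral in $\omega'$ when $\omega''=0$.
\item iii) The measure $\PP(\Omega_{Q,l},\ \sum_{i\in J_l}S_i'\in\cdot\,)$ has a density bounded by $C$.
\end{description}
\end{lemma}

\paragraph{Proof of Lemma \ref{reg}}
\emph{Step 1: two base points.} For small $p\in\R^d$, the function $K(y)-p\cdot y$ has an interior maximum in a large ball. So the range of $\nabla K$ has nonempty interior, and Sard's theorem gives $y_0\ne0$ with $D^2K(y_0)$ invertible. Choose also $z_0\ne0$ with $\partial_1K(z_0)>0$. Let $\varpi=\tilde h_n/h_n$, let $e_1$ be the first basis vector, and set
\[
\Upsilon_0=\begin{pmatrix}D^2K(y_0)&D^2K(\varpi z_0)e_1\\ \nabla K(y_0/\varpi)^T&\partial_1K(z_0)\end{pmatrix}.
\]
This matrix is bounded, and its determinant is
\[
\det D^2K(y_0)\,\big[\partial_1K(z_0)-\nabla K(y_0/\varpi)^TD^2K(y_0)^{-1}D^2K(\varpi z_0)e_1\big].
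\]
Changing $y_0$ into $-y_0$ reverses the sign of the second term in the bracket. Choosing the sign according to $n$, we get $|\det\Upsilon_0|\ge c$.

\emph{Step 2: the events.} Pick $x_Q\in Q$ and a small $\delta>0$. Split $J_l\cap[(1-\delta)n,n]$ into two halves. Mark an index $i$ of the first half if $\|(x_Q-X_i)/h_n-y_0\|<\delta$. Mark an index $j$ of the second half if $\|(x_Q-X_j)/\tilde h_n-z_0\|<\delta$. Let $\Omega_{Q,l}$ be the event that each half has at least $\log^2n$ marks. The numbers of marks are binomial with means at least $n^c$, which proves i). Given the marks, the observations remain independent.

\emph{Step 3: one marked pair.} Take marked indices $i$ and $j$ in the first and second halves. Given the marks, the pair $(y,z)=((x-X_i)/h_n,(x-X_j)/\tilde h_n)$ has a density bounded by $C$, carried by $\{\|y-y_0\|\le2\delta,\ \|z-z_0\|\le2\delta\}$. Up to an additive constant, $S_i+S_j=(s_nh_nT',\tilde s_nT'')$, where $T=(T',T'')$ is given by
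\[
T'=\rho_i^{d+1}\nabla K(\rho_iy)+\rho_j^{d+1}\nabla K(\rho_j\varpi z),\qquad
T''=\tilde\rho_i^dK(\tilde\rho_iy/\varpi)+\tilde\rho_j^dK(\tilde\rho_jz).
\]
The Jacobian matrix of $T$ in $(y,z_1)$ is $\Theta\Upsilon\Theta^{-1}$, with $\Theta=\operatorname{diag}(\varpi I_d,1)$. Here $\Upsilon$ is as close to $\Upsilon_0$ as we wish if $\delta$ is small and $n$ is large, uniformly in $\varpi$. Indeed, the ratios $\rho_i,\rho_j,\tilde\rho_i,\tilde\rho_j$ are close to $1$. Moreover, if $\varphi$ is continuous and vanishes at infinity, as $\nabla K$ and $D^2K$ do, then $\sup_{b>0}\|\varphi(by)-\varphi(by_0)\|\to0$ as $y\to y_0\ne0$.

Averages of $\Upsilon$ along segments are also close to $\Upsilon_0$, hence invertible. So, for fixed $z_2,\dots,z_d$, the map $(y,z_1)\mapsto T$ is injective, with Jacobian determinant bounded away from $0$. Thus $T$ is bounded by $C$ and has a density bounded by $C$; the same follows for $T'$. Its characteristic function $\psi$ satisfies, for any $c_0>0$,
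\begin{equation}\label{cram}
\int|\psi(\tau)|^2d\tau+\int|\psi(\tau',0)|^2d\tau'\le C,\qquad\sup_{\|\tau\|\ge c_0}|\psi(\tau)|\le1-c .
\end{equation}
The first bound is Plancherel's identity. For the second, $\tau\cdot T$ lies within $\varepsilon$ of a given translate of $2\pi\mathbb Z$ with probability at most $C\varepsilon(1+1/c_0)$, which is below $1/2$ for small $\varepsilon$.

\emph{Step 4: conclusion.} Put $\tau=(s_nh_n\omega',\tilde s_n\omega'')$, so that $d\omega\le n^Cd\tau$. By (\ref{size}), we can choose $c_0$ so that $\|\tau\|\le c_0$ implies $|\omega\cdot S_i|\le1/2$. In that case $|\E e^{\ii\omega\cdot S_i}|\le\exp(-\Var(\omega\cdot S_i)/3)$. On $\{\|\tau\|\le c_0\}$, the integrand in ii) is therefore at most $Ce^{-c\|\omega\|^2}+\PP(\Omega_Q^c)$.

On $\{\|\tau\|>c_0\}$, condition on the marks and form $\lceil\log^2n\rceil$ disjoint marked pairs. At most $d$ of them involve $F$. By (\ref{cram}), the integral over this region is at most $n^C(1-c)^{\log^2n-d-2}$. This proves ii). The same two bounds apply to $\sum_{i\in J_l}S_i'$, whose covariance tends to $V/k$. So the Fourier transform of the measure in iii) is bounded in $L^1$. \hfill$\square$

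\medskip
Let $\delta_\eta$ be the uniform density on the ball of radius $\eta\le1$ about $0$ in $\R^d$. For $x\in Q$, set
\[
\cD(x)=\frac{\det(-D^2f_n(x))}{\det H_x},\qquad
\Pi_{x,\eta}(F)=\E\big[\ind_{\Omega_Q}\,\delta_\eta(\nabla f_n(x)/s_n)\,F\big].
\]

\begin{lemma}\label{palm}
Let $0<c'<c''$, and let $\cT$ be as in Lemma \ref{dev}, with $\sigma(\cT)\le1+o(1)$. If $k$ is large enough then, for large $n$ and uniformly in $x$ and $\eta$,
\[
\Pi_{x,\eta}(1)\le C,\qquad\Pi_{x,\eta}\Big(|\cD(x)|\,\ind\{\|\zeta\|_\cT\ge\sqrt{2c''}\}\Big)\le Ce^{-c'\lambda_n}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{palm}}
Suppose that $F\ge0$ does not involve the observations of some class $J_l$. Integrating first over that class, Lemma \ref{reg}iii) gives $\Pi_{x,\eta}(F)\le C\,\E F$. Now $|\cD(x)|^p\le C_p(1+\sum_l\|\sum_{i\in J_l}M_i\|^{dp})$, and each term omits a class. By Lemma \ref{dev}, $\Pi_{x,\eta}(|\cD(x)|^p)\le C_p$ for every $p$.

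Next, $(k-1)\zeta=\sum_l\zeta_{J_l^c}$. So $\|\zeta\|_\cT\ge\sqrt{2c''}$ implies $\|\zeta_{J_l^c}\|_\cT\ge(1-1/k)\sqrt{2c''}$ for some $l$. For $k$ large, Lemma \ref{dev} bounds the $\Pi_{x,\eta}$-measure of each of these events by $Ce^{-(c'+c'')\lambda_n/2}$. H\"older's inequality with $p$ large concludes. \hfill$\square$

\subsection{Local expansion weighted by the Hessian determinant}\label{s4}

Let $\phi_x$ be the density of $\cN(0,\Sigma_x)$, and let $\partial=(\partial_u,\partial_w)$. Define
\[
p_x^*=\det\big(I_d+H_x^{-1}C_x(\partial)\big)\Big(1-\frac{k_x}6\partial_w^3\Big)\phi_x .
\]

\begin{lemma}\label{llt}
There is $c_1>0$, depending only on $d,a,\tilde a$, with the following property. For $x\in Q$, the signed measure $\E[\ind_{\Omega_Q}\cD(x);\,S(x)\in\cdot\,]$ has a continuous density $p_x$, and
\[
\|p_x-p_x^*\|_\infty=O\big(n^{-c_1}(s_n+\tilde s_n)\big).
\]
The same statement holds for the marginals in $u$.
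\end{lemma}

\paragraph{Proof of Lemma \ref{llt}}
We compare Fourier transforms in $L^1$. By multilinearity, $\det(H_x-\sum_iM_i)$ is a sum of $(n+1)^d$ bounded terms, each involving at most $d$ observations. By Lemma \ref{reg}, the region $\|\omega\|\ge\log n$ contributes a negligible amount. It does so for $p_x^*$ as well. On $\|\omega\|\le\log n$, we may drop $\ind_{\Omega_Q}$ at negligible cost.

Consider the even part of the complex exterior algebra on $2d$ generators $\epsilon_j,\bar\epsilon_j$. It is commutative and finite dimensional, and we give it a submultiplicative norm. For a matrix $M$, put $\langle M\rangle=\sum_{j,l}M_{jl}\epsilon_j\bar\epsilon_l$. This element is nilpotent, and the coefficients of $\langle M\rangle^2$ are, up to sign, twice the minors of order two of $M$. Moreover $\det M=\operatorname{top}(e^{\langle M\rangle})$, where $\operatorname{top}$ is the coefficient of $\epsilon_1\bar\epsilon_1\cdots\epsilon_d\bar\epsilon_d$. With $\chi_i=\ii\omega\cdot S_i-\langle M_i\rangle$, independence gives
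\begin{equation}\label{grass}
\E\big[\det(-D^2f_n(x))e^{\ii\omega\cdot S(x)}\big]=\operatorname{top}\Big(e^{\langle H_x\rangle}\prod_i\E e^{\chi_i}\Big).
\end{equation}
The $\chi_i$ are centred. By (\ref{size}), $\|\chi_i\|\le C(s_nh_n+\tilde s_n)\log n=o(1)$ and $\sum_i\E\|\chi_i\|^2\le C\log^2n$. Hence
\[
\log\E e^{\chi_i}=\tfrac12\E\chi_i^2+\tfrac16\E\chi_i^3+O(\E\|\chi_i\|^4).
\]
By Lemma \ref{mom}iii), and since $\|\chi_i-\ii\omega''S_i''\|\le Cs_nh_n\log n$,
\[
\sum_i\E\chi_i^2=-\omega^T\Sigma_x\omega-2\ii\langle C_x(\omega)\rangle+O(s_n^2),\qquad
\sum_i\E\chi_i^3=k_x(\ii\omega'')^3+O(s_nh_n\log^3n).
\]
Consequently
\[
\prod_i\E e^{\chi_i}=e^{-\omega^T\Sigma_x\omega/2}e^{-\ii\langle C_x(\omega)\rangle}\Big[1+\frac{k_x}6(\ii\omega'')^3+O\big((s_nh_n+\tilde s_n^2)\log^6n\big)\Big].
\]
By nilpotency, $\|e^{-\ii\langle C_x(\omega)\rangle}\|\le C\log^dn$. So (\ref{grass}), divided by $\det H_x$, equals
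\[
e^{-\omega^T\Sigma_x\omega/2}\det\big(I_d-\ii H_x^{-1}C_x(\omega)\big)\Big(1+\frac{k_x}6(\ii\omega'')^3\Big)+O\big((s_nh_n+\tilde s_n^2)\log^{d+6}n\big).
\]
The main term is the Fourier transform of $p_x^*$. Fourier inversion proves the lemma for any $c_1<\min(a,(1-\tilde ad)/2)$. For the marginals, take $\omega''=0$ throughout. \hfill$\square$

\subsection{Relationship between the laws of $Z_n$ and of $S(x)$}\label{s5}

Since $\nabla f_n(\theta_n)=0$, we have $Z_n=S(\theta_n)$. The map $x\mapsto u=-\nabla m_n(x)/s_n$ is a diffeomorphism from $\cV_n$ onto a set $\cU_n$, and we write $x(u)$ for its inverse. The set $\cU_n$ lies between the centred balls of radii $cR\sqrt{\lambda_n}$ and $CR\sqrt{\lambda_n}$, with $c,C$ independent of $R$. Note that
\[
du=s_n^{-d}\det H_x\,dx,\qquad\|x(u)-\bt\|\le Cs_n\|u\|,\qquad\frac{\nabla f_n(x(u))}{s_n}=\frac{\nabla\xi(x(u))}{s_n}-u .
\]
Set $p^*(u,w)=p^*_{x(u)}(u,w)$ for $u\in\cU_n$, and $p^*=0$ elsewhere. We take $R$ so large that, by Proposition \ref{loc},
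\begin{equation}\label{out}
\PP(\theta_n\notin\cV_n)=O(e^{-c^*\lambda_n})+O(n^{-\infty}).
\end{equation}

\begin{lemma}\label{kr}
For every $\varepsilon>0$, uniformly over integrable $\pi$ with $\int\pi=1$,
\[
\sup_E\Big|\PP(Z_n\in E)-\int_E\pi\Big|\le\|\pi-p^*\|_1+o(s_n+\tilde s_n)+O\big(e^{-(c^*-\varepsilon)\lambda_n}\big).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{kr}}
Let $\mathcal C$ be the event that $D^2f_n$ is negative definite on $\cV_n$. Outside $\mathcal C$, there are $\|t\|\le R$ and a unit vector $e$ with $\partial_e^2\zeta(t)\ge e^THe-o(1)$. Thus $\|\zeta\|_\cT\ge\sqrt{2c^*}-o(1)$, where $\cT$ consists of the pairs $(t,\sigma_e^{-1}\partial_e^2)$. By Lemma \ref{mom}iv), $\sigma(\cT)\to1$. Since $\cU_n$ has volume $O(\lambda_n^{d/2})$, Lemma \ref{palm} gives, for a suitable $k$ and uniformly in $\eta$,
\begin{equation}\label{nonc}
\int_{\cU_n}\Pi_{x(u),\eta}\big(|\cD(x(u))|\ind_{\mathcal C^c}\big)du=O\big(e^{-(c^*-\varepsilon)\lambda_n}\big).
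\end{equation}

Let $\varphi:\R^{d+1}\to[0,1]$ be continuous, with support in the open ball of radius $\log n$. Writing $x=x(u)$, set
\[
N_\eta=\int_{\cU_n}\varphi(S(x))\,\cD(x)\,\delta_\eta(\nabla f_n(x)/s_n)\,du .
\]
On $\mathcal C$, the map $\nabla f_n$ is injective on $\cV_n$, so a change of variables gives $0\le N_\eta\le1$. On $\mathcal C\cap\{\theta_n\in\cV_n\}$, its only zero there is $\theta_n$, and $\limsup_{\eta\to0}N_\eta\le\varphi(Z_n)$. The reverse Fatou lemma yields
\[
\E\varphi(Z_n)+\PP(\theta_n\notin\cV_n)\ge\limsup_{\eta\to0}\E[\ind_{\mathcal C}N_\eta].
\]
As $\cD\ge0$ on $\mathcal C$, inserting $\ind_{\Omega_Q}$ decreases the integrand. Therefore
\[
\E[\ind_{\mathcal C}N_\eta]\ge\int_{\cU_n}\Pi_{x,\eta}\big(\cD(x)\varphi(S(x))\big)du-\int_{\cU_n}\Pi_{x,\eta}\big(|\cD(x)|\ind_{\mathcal C^c}\big)du .
\]
The first integrand equals $\iint\delta_\eta(u'-u)\varphi(u',w)p_x(u',w)du'dw$. It converges boundedly to $\int\varphi(u,w)p_x(u,w)dw$ as $\eta\to0$.

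By Lemma \ref{llt}, (\ref{out}) and (\ref{nonc}), we obtain $\E\varphi(Z_n)\ge\int\varphi p^*-\varepsilon_n$. Here $\varepsilon_n=o(s_n+\tilde s_n)+O(e^{-(c^*-\varepsilon)\lambda_n})$ does not depend on $\varphi$. Since $|p^*(z)|\le Ce^{-c\|z\|^2}$, the mass of $|p^*|$ beyond radius $\log n$ is negligible. By regularity of measures, for every Borel set $E$,
\[
\PP(Z_n\in E)\ge\int_E\pi-\|\pi-p^*\|_1-\varepsilon_n-O(n^{-\infty}).
\]
Applying this to $E^c$ gives the opposite inequality. \hfill$\square$

\subsection{Optimality of the exponent $c^*$}\label{s6}

We now exhibit a ball that $\theta_n$ visits less often than the Gaussian law predicts. The reason is that $f_n$ may have a local maximum in this ball which is not global. Let $V_n$ be the upper left $d\times d$ block of $\Sigma_n$, and let $\Phi_n$ be the law $\cN(\bt,s_n^2H_n^{-1}V_nH_n^{-1})$.

\begin{lemma}\label{low}
Assume (A5) and $r_n\to0$. Consider a subsequence along which $\limsup c^*\lambda_n/\log(1/r_n)\le1$. There are arbitrarily small $I_0>0$ for which one can find $\gamma>0$ and balls $\cB_n\subset\cV_n$ such that, eventually along this subsequence,
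\[
\Phi_n(\cB_n)\le e^{-(I_0-\gamma)\lambda_n},\qquad\Phi_n(\cB_n)-\PP(\theta_n\in\cB_n)\ge e^{-(I_0+c^*-3\gamma)\lambda_n}.
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{low}}
Since $r_n\ge n^{-1/2}$ for large $n$, the hypothesis gives
\begin{equation}\label{regime}
2s_n\le r_n\le e^{-(c^*-o(1))\lambda_n},\qquad c^*\lambda_n\le\log n .
\end{equation}

\emph{Step 1: a profile with a secondary peak.} Let $\cG$ be a centred stationary Gaussian field with covariance $\Gamma$, its derivatives being taken in mean square. By (A5), $\Gamma$ is of class $C^6$. Let $e$ realize the minimum defining $c^*$. For a small $\varepsilon>0$, set
\[
t_0=-\varepsilon H^{-1}Ve,\qquad I(t)=\tfrac12t^THV^{-1}Ht,\qquad I_0=I(t_0).
\]
We require $\|t_0\|\le1$ and $I_0\le c_1c^*$. For $0<\ell\le1$, define a linear functional $\Xi$ by
\[
\Xi\varphi=\varphi(t_0+\ell e)-\varphi(t_0)+\nabla\Gamma(\ell e)^TV^{-1}\nabla\varphi(t_0).
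\]
The variable $\Xi\cG$ is uncorrelated with $\nabla\cG(t_0)$. We have $\nabla\Gamma(\ell e)=-\ell Ve+\frac{\ell^3}6\nabla\partial_e^3\Gamma(0)+O(\ell^5)$, so
\[
\varsigma^2:=\Var\Xi\cG=2(\Gamma(0)-\Gamma(\ell e))-\nabla\Gamma(\ell e)^TV^{-1}\nabla\Gamma(\ell e)=\tfrac14\sigma_e^2\ell^4+O(\ell^6).
\]
For $\beta>0$, put
\[
L\varphi=(V^{-1}Ht_0)\cdot\nabla\varphi(t_0)+\frac\beta\varsigma\,\Xi\varphi,\qquad g(t)=\Cov(\cG(t),L\cG),\qquad F(t)=g(t)-\tfrac12t^THt .
\]
Then $Lg=\Var L\cG=2I_0+\beta^2$ and $\nabla F(t_0)=0$. Moreover,
\begin{align*}
F(t_0+\ell e)-F(t_0)&=\beta\varsigma-\nabla\Gamma(\ell e)^TV^{-1}Ht_0-\ell e^THt_0-\tfrac12\ell^2e^THe\\
&=\tfrac12\ell^2(\beta\sigma_e-e^THe)+\tfrac16\varepsilon\sigma_e^2\ell^3+O(\ell^4).
\end{align*}
For $\beta=\sqrt{2c^*}$ the first term vanishes, so the difference is positive for small $\ell$. Fix such an $\ell$. By continuity, the difference stays positive for some $\beta$ with $\beta^2/2=c^*-5\gamma$ and $\gamma>0$.

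The second derivatives of $\cG$ at $t_0$ are uncorrelated with $\nabla\cG(t_0)$. For every unit vector $e'$, the Cauchy--Schwarz inequality thus gives
\[
\partial_{e'}^2g(t_0)\le\beta\sigma_{e'}<\sqrt{2c^*}\,\sigma_{e'}\le e'^THe' .
\]
So $t_0$ is a strict local maximum of $F$, but not a global one. Choose an open ball $\cB$ about $t_0$, of radius at most $1$, such that $t_0$ is the only maximizer of $F$ on its closure and $|I-I_0|\le\gamma/2$ on $\cB$. Set $\cB_n=\bt+h_n\cB$. In the variable $t$, the density of $\Phi_n$ on $\cB$ is $e^{-(I(t)+o(1))\lambda_n}$. This gives the first claim.

\emph{Step 2: the probability of this profile.} Let $\mathcal E$ be the event that $f_n$ has a critical point in $\cB_n$. Uniformly in $\|t\|\le R$,
\[
h_n^{-2}\big(f_n(\bt+h_nt)-m_n(\bt)\big)=\zeta(t)-\tfrac12t^THt+o(1).
\]
For small $\delta$, the event $\{\sup_{\|t\|\le R}|\zeta(t)-g(t)|\le\delta\}$ is therefore contained in $\mathcal E\cap\{\theta_n\notin\cB_n\}$.

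Write $\lambda_nL\zeta=\sum_iL_i$, where $L_i$ is a centred function of $X_i$. We have $|L_i|\le Ch_n^2$ and, by Lemma \ref{mom}iv), $\sum_i\E L_i^2\sim\lambda_nLg$. Hence $\log\E e^{\lambda_nL\zeta}\sim\lambda_nLg/2$. Let $\PP'$ be the probability with density proportional to $e^{\lambda_nL\zeta}$. Under $\PP'$, the $X_i$ are independent with densities at most $2\mu$. Expanding $e^{L_i}$ gives, for $|\alpha|\le1$,
\[
\E'\partial^\alpha\zeta(t)=\lambda_n\Cov(\partial^\alpha\zeta(t),L\zeta)+O(h_n^2)=\partial^\alpha g(t)+o(1).
\]
By Lemma \ref{dev}, $\zeta\to g$ in $C^1(\{\|t\|\le R\})$ in $\PP'$-probability. In particular $L\zeta\to Lg$. Undoing the change of measure, we get, for large $n$,
\begin{equation}\label{second}
\PP(\mathcal E,\ \theta_n\notin\cB_n)\ge e^{-(Lg/2+o(1))\lambda_n}\ge e^{-(I_0+c^*-4\gamma)\lambda_n}.
\end{equation}

\emph{Step 3: an upper bound for $\PP(\mathcal E)$.} The event $\Omega=\bigcap_Q\Omega_Q$ has a complement of negligible probability. In this step, integrals are over $\{u:x=x(u)\in\cB_n\}$. For $j=0,1$, set
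\[
N_\eta^j=\int|\cD(x)|^j\,\delta_\eta(\nabla f_n(x)/s_n)\,du .
\]
Suppose that $x_1\in\cB_n$ is a critical point with singular Hessian. Then $\{y:\|D^2f_n(x_1)y\|<s_n\}$ has infinite volume, and the substitution $x=x_1+\eta y$ shows that $N_\eta^0\to\infty$ as $\eta\to0$. But $\E[\ind_\Omega N_\eta^0]$ is bounded in $\eta$ by Lemma \ref{palm}. By Fatou's lemma, almost surely on $\Omega$ there is no such point. At a nonsingular critical point, the inverse function theorem gives $\liminf N_\eta^1\ge1$. Hence
\begin{equation}\label{up}
\PP(\mathcal E)\le O(n^{-\infty})+\liminf_{\eta\to0}\int\Big[\Pi_{x,\eta}(\cD(x))+2\,\Pi_{x,\eta}\big(|\cD(x)|\ind\{\cD(x)<0\}\big)\Big]du .
\end{equation}

As $\eta\to0$, the first term tends to the marginal density of Lemma \ref{llt}, evaluated at $u$. We have $\|u\|\le C\sqrt{\lambda_n}$. By Lemma \ref{mom}i) and ii), the marginal of $p_x^*$ at $u$ equals the $\cN(0,V_n)$ density times $1+O(s_n\lambda_n^C)$. Passing from $u$ to $H_n(x-\bt)/s_n=u+O(s_n\lambda_n)$ produces another factor of this form. So the first term contributes
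\[
\Phi_n(\cB_n)\big(1+O(s_n\lambda_n^C)\big)+O(\lambda_n^{d/2}n^{-c_1}r_n)=\Phi_n(\cB_n)+O\big(e^{-(I_0+c^*-2\gamma)\lambda_n}\big),
\]
where we used (\ref{regime}) and $I_0\le c_1c^*$.

For the second term, write $x=\bt+h_nt$. Suppose that $\|\nabla f_n(x)\|\le s_n$ and $\cD(x)<0$. Then $\nabla\zeta(t)=Ht+o(1)$, and $\partial_{e'}^2\zeta(t)\ge\sqrt{2c^*}\sigma_{e'}-o(1)$ for some unit vector $e'$. Let $\cT$ consist of the pairs $(t,P_{t,e'})$ with $t\in\cB$ and
\[
P_{t,e'}=\frac{(V^{-1}Ht)\cdot\nabla+\sqrt{2c^*}\,\sigma_{e'}^{-1}\partial_{e'}^2}{\sqrt{2(I(t)+c^*)}} .
\]
Lemma \ref{mom}iv) gives $\sigma(\cT)\to1$. On the event just described,
\[
\|\zeta\|_\cT\ge\sqrt{2(I(t)+c^*)}-o(1)\ge\sqrt{2(I_0+c^*-\gamma)} .
\]
By Lemma \ref{palm}, with $k$ large, the second term of (\ref{up}) contributes $O(e^{-(I_0+c^*-2\gamma)\lambda_n})$.

Thus $\PP(\mathcal E)\le\Phi_n(\cB_n)+O(e^{-(I_0+c^*-2\gamma)\lambda_n})$. Since $\PP(\theta_n\in\cB_n)=\PP(\mathcal E)-\PP(\mathcal E,\theta_n\notin\cB_n)$, the second claim follows from (\ref{second}). \hfill$\square$

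\subsection{Proof of Theorems \ref{weak}, \ref{edge} and \ref{rate}, and of their corollaries}\label{s7}

\paragraph{Proof of Theorem \ref{weak}}
By Lemma \ref{mom}, $\Sigma_x\to\Sigma$, while $k_x$ and the coefficients of $C_x$ tend to $0$. Also $\cU_n$ exhausts $\R^d$. Hence $\|p^*-\phi\|_1\to0$, and Lemma \ref{kr} gives the first statement.

Under (A4), Taylor's formula gives $K_b*f(\theta)-\mu=b^q(B(\theta)+o(1))$ and $K_b*\nabla f(\theta)=b^q(\nabla B(\theta)+o(1))$ as $b\to0$. Average over $i$, and use $\bt-\theta=(H^{-1}+o(1))\nabla m_n(\theta)$. We get $\nabla\tilde m_n(\theta)=O(\tilde b_n)$ and
\begin{equation}\label{bias}
\bt-\theta=b_n\big(H^{-1}\nabla B(\theta)+o(1)\big)+O(1/n),\qquad\tilde m_n(\theta)-\mu=\tilde b_n(B(\theta)+o(1))+O(1/n).
\end{equation}
The terms $O(1/n)$ cover the case where $\sum h_i^q$ or $\sum\tilde h_i^q$ converges. By (\ref{out}), $\theta_n-\bt=s_n(H^{-1}+o_\PP(1))U_n$, which gives (\ref{e1}). For (\ref{e2}), write $\tilde\mu_n=\tilde s_nW_n+\tilde m_n(\theta_n)$ and expand $\tilde m_n$ to second order at $\theta$. \hfill$\square$

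\paragraph{Proof of Theorem \ref{edge}}
By Lemma \ref{mom}, $\Sigma_{x(u)}-\Sigma_n=o(s_n)\|u\|$, and $k_x$ and the coefficients of $C_x$ are $O(r_n)$. Expanding the determinant in $p_x^*$ gives $p^*(z)=\pi_n^0(z)+o(r_n)e^{-c\|z\|^2}$ on $\cU_n\times\R$, where
\[
\pi_n^0=\phi_n+\kappa_n\tr(H^{-1}\Lambda_n)\partial_w\phi-\frac{\tilde s_nk_3}6\partial_w^3\phi .
\]
For $R$ large, $|\pi_n^0|$ has mass $O(e^{-c^*\lambda_n})$ outside $\cU_n\times\R$. By Lemma \ref{kr}, the bound of the theorem holds for $Z_n$ and $\pi_n^0$.

We now change variables. On $\{\theta_n\in\cV_n\}$ we have $Z_n=\Psi_n(Y_n)$, where $\Psi_n$ is a deterministic diffeomorphism defined on $\{(u,w):\bt+s_nH_n^{-1}u\in\cV_n\}$. Set
\[
\psi_n(u,w)=\Big(-\frac{s_n}2D^3f(\theta)[H^{-1}u,H^{-1}u,\cdot],\ \frac{\kappa_n}2u^TH^{-1}u\Big).
\]
Taylor's formula for $\nabla m_n$ and $\tilde m_n$ at $\bt$ gives
\[
\Psi_n(y)=y+\psi_n(y)+o(r_n)\|y\|^2,\qquad D\Psi_n(y)=I_{d+1}+D\psi_n(y)+o(r_n)\|y\| .
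\]
Let $\mathcal O_n$ be the part of the domain of $\Psi_n$ where $\|y\|\le\log(1/r_n)$. On $\mathcal O_n$,
\[
(\pi_n^0\circ\Psi_n)\det D\Psi_n=\pi_n^0+\operatorname{div}(\phi\psi_n)+o(r_n)e^{-c\|y\|^2}=\pi_n+o(r_n)e^{-c\|y\|^2}.
\]
Together with (\ref{out}), this proves the bound for $E\subset\mathcal O_n$. The mass of $|\pi_n|$ outside $\mathcal O_n$ is $o(r_n)+O(e^{-c^*\lambda_n})$, and $\int\pi_n=1$. So the case $E=\mathcal O_n$ shows that $\PP(Y_n\notin\mathcal O_n)$ obeys the bound too. \hfill$\square$

\paragraph{Proof of Theorem \ref{rate}}
The quantity $\Delta_n$ is invariant under invertible affine maps, so we work with $Y_n$. Let $\Delta_n'$ be the total variation distance between its law and $\cN(0,\Sigma_n)$. By Theorem \ref{edge}, for every $\varepsilon>0$,
\begin{equation}\label{upper}
\Delta_n\le\Delta_n'=O\big(r_n+e^{-(c^*-\varepsilon)\lambda_n}\big).
\end{equation}
It suffices to prove the lower bounds for the distance over convex sets. We use the following fact. If a Gaussian law is within a small $\delta$ of $\cN(0,\Sigma_n)$ for this distance, then its mean and covariance are within $C\delta$ of $0$ and $\Sigma_n$. This is seen by testing the half-spaces $\{e\cdot y\le0\}$ and $\{e\cdot y\le1\}$.

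Assume (\ref{poly}), so that the error in Theorem \ref{edge} is $o(r_n)$. Suppose that, along a subsequence, some Gaussian law is within $o(r_n)$ of the law of $Y_n$. By (\ref{upper}) and the fact above, its density is $\phi_n+P_n\phi+o(r_n)$ in $L^1$, with $P_n$ a polynomial of degree at most two. Now $P\mapsto\sup_{E\text{ convex}}|\int_EP\phi|$ is a norm on the polynomials of degree at most three. So all coefficients of $(\pi_n-\phi_n)/\phi-P_n$ are $o(r_n)$. But its cubic terms involving $w$ are
\[
-\frac{\kappa_n}{2v}\,w\,u^TH^{-1}u+\frac{\tilde s_nk_3}{6v^3}\,w^3 ,
\]
and $k_3\ne0$. This contradiction proves ii).

For i), we may pass to a subsequence along which $c^*\lambda_n/\log(1/r_n)$ converges in $[0,\infty]$. If the limit exceeds $1$, the previous argument applies. Otherwise (\ref{regime}) holds, and (\ref{upper}) gives $\Delta_n'\le e^{-(c^*-o(1))\lambda_n}$. Take $I_0$, $\gamma$ and $\cB_n$ from Lemma \ref{low}. We have $\{\theta_n\in\cB_n\}=\{Y_n\in E_n\}$, where $E_n$ is a convex cylinder on which $\|u\|\le C\sqrt{\lambda_n}$.

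Let $\cN$ be a Gaussian law within $e^{-c^*\lambda_n}$ of the law of $Y_n$. Its parameters are within $e^{-(c^*-o(1))\lambda_n}$ of $(0,\Sigma_n)$. Comparing the marginal densities in $u$, we get, for large $n$,
\[
|\cN(E_n)-\Phi_n(\cB_n)|\le e^{-(c^*-o(1))\lambda_n}\Phi_n(\cB_n)\le e^{-(I_0+c^*-2\gamma)\lambda_n}.
\]
By Lemma \ref{low}, $\cN(E_n)-\PP(Y_n\in E_n)\ge e^{-(I_0+c^*)\lambda_n}$. Every other Gaussian law is at distance at least $e^{-c^*\lambda_n}$. So $\Delta_n\ge e^{-(c^*+I_0)\lambda_n}$ eventually, and $I_0$ is arbitrarily small. \hfill$\square$

\paragraph{Proof of Corollary \ref{iff}}
Condition (\ref{cond}) says that $\lambda_n\to\infty$, $\kappa_n\to0$, $b_n=o(s_n)$ and $\tilde b_n=o(\tilde s_n)$. It implies (\ref{clt}) by Theorem \ref{weak}. By Theorem \ref{edge}, the laws in (\ref{clt}) are within $o(1)$ of Gaussian laws in total variation. These Gaussian laws converge weakly to a nondegenerate limit, hence also in total variation.

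Conversely, assume (\ref{clt}). Suppose that $\lambda_n\le\lambda_0$ along a subsequence. Proposition \ref{loc} with $R=T/\sqrt{\lambda_n}$ gives, for large $T$ and along this subsequence,
\[
\limsup\PP(\|\theta_n-\bt\|\ge Ts_n)\le Ce^{-cT^4/\lambda_0}.
\]
Then $(\bt-\theta)/s_n$ is bounded, and the nondegenerate Gaussian limit of $(\theta_n-\theta)/s_n$ has tails $O(e^{-c'T^4})$. This is impossible. So $\lambda_n\to\infty$, and (\ref{e1}) forces $b_n=o(s_n)$.

Put $\beta_n=\tilde b_n/\tilde s_n$. By (\ref{e2}),
\[
(\tilde\mu_n-\mu)/\tilde s_n=W_n+\beta_nB(\theta)-\tfrac12\kappa_nU_n^TH^{-1}U_n+o_\PP(1+\beta_n+\kappa_n).
\]
If $\beta_n+\kappa_n$ were unbounded, dividing by it would give a nonzero limit in law along a subsequence, contradicting tightness. Let $(\beta,\kappa)$ be a limit point of $(\beta_n,\kappa_n)$. In the corresponding limit law, the second coordinate has conditional mean $\beta B(\theta)-\frac\kappa2U^TH^{-1}U$ given the first. By (\ref{clt}) this vanishes, so $\beta=\kappa=0$. \hfill$\square$

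\paragraph{Proof of Corollary \ref{opt}}
Let $y_n$ be the image of $(\theta,\mu)$ under the affine map defining $Y_n$. We use (\ref{bias}), and note that $\|\bt-\theta\|^2/\tilde s_n$, $1/(ns_n)$ and $1/(n\tilde s_n)$ are all $o(r_n)$. This gives
\[
y_n=-\Big(\frac{b_n}{s_n}\nabla B(\theta),\ \frac{\tilde b_n}{\tilde s_n}B(\theta)\Big)+o(r_n^0),
\]
so that $y_n\to0$ and $\|y_n\|+r_n\asymp r_n^0$. A Gaussian law of mean $y_n\ne0$ gives mass at least $1/2$ to $\{y:y\cdot y_n\ge\|y_n\|^2\}$. The law $\cN(0,\Sigma_n)$ gives this set mass at most $1/2-c\|y_n\|$. Using $\cN(y_n,\Sigma_n)$ for the upper bound, we obtain
\[
\max(\Delta_n,\ c\|y_n\|-\Delta_n')\le\Delta_n^0\le\Delta_n'+C\|y_n\| .
\]
By Theorem \ref{rate} and (\ref{upper}), $\log\Delta_n'\sim\log\Delta_n$, and $\Delta_n'\asymp\Delta_n\asymp r_n$ under (\ref{poly}). Part i) follows by separating the cases $c\|y_n\|\ge2\Delta_n'$ and $c\|y_n\|<2\Delta_n'$.

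Next, $r_n^0\ge s_n+ch_n^q/s_n$. The first term decreases with $h_n$ and the second increases, and they balance at $h_n=n^{-1/(d+q+2)}$. Hence $r_n^0\ge cn^{-q/(2(d+q+2))}$. By i), this gives the lower bound in iii), and the one in ii) when $a<1/(d+4)$. When $a=1/(d+4)$, part i) gives $\Delta_n^0\ge s_n^{1+o(1)}=n^{-1/(d+4)+o(1)}$, which is of larger order than $n^{-q/(2(d+q+2))}$ if $q>2$.

Finally, the bandwidths proposed in ii) and iii) satisfy (A3), (\ref{cond}) and (\ref{poly}). For them $\kappa_n=\tilde s_n=s_n$ and $\tilde b_n=O(b_n)$. So $\Delta_n^0\asymp s_n+h_n^q/s_n$, which has the stated order. \hfill$\square$

\end{document}
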